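\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Pk}{\mathcal P_k}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal convergence of relaxed iterative refinement under random factorization errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative refinement for $Ax=b$ is studied when the basic solver inverts $A+E$, the entries of $E$ are independent centered Gaussian or uniform errors of variance $\nu^2$, and the refinement steps are exact. For every nonsingular real $A$ of order $n$ and every $\nu$, we determine the smallest error that $k$ steps with arbitrary relaxation parameters can leave from a random initial error. With high probability, and up to a factor polynomial in $n$, it is an explicit function of $k$ and the singular values of $A/\nu$. The lower bound covers GMRES-based refinement. The upper bound extends to Gaussian elimination with stochastic rounding.

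Suppose further that $n\to\infty$, that $\rho=\nu\|A^{-1}\|_F$ is fixed, and that the stable rank $d$ of $A^{-1}$ grows faster than $\log n$. For $\rho<1$ the best constant parameter is then $\omega=1-\rho^2$. It gives the rate $\rho$, which GMRES does not improve within $o(d)$ steps, while Wilkinson's choice $\omega=1$ diverges for $1/2<\rho<1$. For $\rho>1$ no choice of parameters gains more than a polynomial factor in fewer than a constant multiple of $d$ steps.
\end{abstract}

\medskip

\noindent {\bf AMS2020 MSC:} 65F10, 65F05, 65G50, 60B20

\section{Introduction}

Let $A\in\mathbb R^{n\times n}$, $n\ge2$, be nonsingular, and let $x^*$ solve $Ax=b$. A factorization of $A$ computed in low precision is an exact factorization of some other matrix $A+E$. It supplies a basic solver $S$, which maps $r$ to $(A+E)^{-1}r$. Iterative refinement recovers $x^*$ by calling $S$ repeatedly (see \cite{higham}, \cite{jw}, \cite{skeel}). We allow a different relaxation parameter in each step.

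\medskip

{\bf Algorithm IR($\omega_0,\omega_1,\ldots$)}

\medskip

Starting from a vector $x_0$, repeat for $k=0,1,\ldots$:
\begin{enumerate}
\item Form the residual $r_k=b-Ax_k$.
\item Call $S$ to obtain $p_k=(A+E)^{-1}r_k$.
\item Set $x_{k+1}=x_k+\omega_kp_k$.
\end{enumerate}

We write IR($\omega$) when all parameters equal $\omega$, so that IR($1$) is Wilkinson's method. Wu and Wang \cite{wu} proposed taking $0<\omega<1$. Smoktunowicz, Kierzkowski and Wr\'obel \cite{skw} proved forward stability of IR($\omega$), for $\omega$ in an interval around $1$ and solvers with relative error at most $0.1$. They concluded from their experiments that $\omega=1$ is best. For less accurate solvers, Arioli and Scott \cite{as} used Chebyshev acceleration, and Carson and Higham \cite{ch17}, \cite{ch18} used GMRES preconditioned by $S$ (see also \cite{five}). The analyses of GMRES-based refinement give conditions for convergence and the limiting accuracy. They do not determine the number of GMRES steps, on which the cost depends.

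Our aim is to find how many calls to $S$ are necessary and sufficient, and how much of the possible gain a single parameter $\omega$ can deliver.

Put
\[
K=A^{-1}E,\qquad T=(A+E)^{-1}A=(I+K)^{-1},
\]
and let $\Pk$ be the set of complex polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$. The algorithm gives
\begin{equation}\label{err}
x_k-x^*=\varphi(T)(x_0-x^*),\qquad \varphi(\lambda)=\prod_{j<k}(1-\omega_j\lambda).
\end{equation}
If complex parameters are admitted, every $\varphi\in\Pk$ arises in this way. The errors of line search methods, Chebyshev acceleration and GMRES, with or without restarts, also have the form $\varphi(T)(x_0-x^*)$ with $\varphi\in\Pk$ after $k$ calls to $S$. The problem is therefore to minimize over $\Pk$.

We take into account only the error $E$ of the factorization. Steps 1--3 are taken to be exact, which idealizes their execution in a higher precision. Our main model for $E$ is the following.
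\begin{itemize}
\item[(R)] The entries of $E$ are independent. Either all of them are normal with mean $0$ and variance $\nu^2$, or all of them are uniform on $[-\sqrt3\,\nu,\sqrt3\,\nu]$.
\end{itemize}
The uniform case is the usual statistical model of rounding to a fixed grid. The matrix $A$ is deterministic and arbitrary.

We denote the $2$-norm by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the singular values of $A$ by $\sigma_1\ge\dots\ge\sigma_n$. With $e_j$ the $j$th elementary symmetric function, define
\begin{equation}\label{cw}
c_j=j!\;e_j\Big(\frac{\nu^2}{\sigma_1^2},\ldots,\frac{\nu^2}{\sigma_n^2}\Big),\qquad
w_j=(j+1)\Big(1-\frac jn\Big)c_j
\end{equation}
and
\begin{equation}\label{Lambda}
\Lambda_k=\min_{\deg P<k}\Big\{(1-P(0))^2+\sum_{j=1}^{n-1}w_jP(j)^2\Big\},
\end{equation}
where $P$ is a real polynomial. Thus $\Lambda_0=1$, and $\Lambda_k=0$ for $k\ge n$.

Our main result, Theorem \ref{main}, says that this scalar least squares problem describes the whole convergence curve. Assume (R), and let $v$ be uniformly distributed on the unit sphere and independent of $E$. Then with probability at least $1-\delta$, for all $k$ at once,
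\begin{equation}\label{law}
(\delta/n)^C\sqrt{\Lambda_k}\;\le\;\min_{\varphi\in\Pk}\|\varphi(T)v\|\;\le\;\min_{\varphi\in\Pk}\|\varphi(T)\|\;\le\;(n/\delta)^C\sqrt{\Lambda_k}.
\end{equation}
Here $C$ is an absolute constant. Nothing is assumed about $\nu$ or the condition number of $A$, so the solver need not deliver a single correct digit.

The consequences for relaxation are expressed by two numbers,
\begin{equation}\label{rhod}
\rho=\nu\|A^{-1}\|_F,\qquad d=\frac{\|A^{-1}\|_F^2}{\|A^{-1}\|^2}\in[1,n].
\end{equation}
The stable rank $d$ measures how many singular values of $A$ are comparable to the smallest one. Assume (R), and let $n\to\infty$ with $\rho$ fixed and $d/\log n\to\infty$. Theorem \ref{relax} shows that for $\rho<1$ Wilkinson's method has the rate $\rho/(1-\rho)$, whereas IR($1-\rho^2$) has the rate $\rho$. No polynomial method has a better rate in the range $\log n\ll k\ll d$. For $\rho>1$, the number of steps needed to gain more than a polynomial factor is at least proportional to $d$.

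Deterministic upper bounds for GMRES have been obtained from products of singular values by Moret \cite{moret}, and from the growth of the resolvent as a meromorphic function by Nevanlinna \cite{nev}. Higham and Mary \cite{hm} observed that $T-I$ tends to have low numerical rank when $A$ has few small singular values. The closest probabilistic result that we know is due to Chen, Greenbaum and Trogdon \cite{cgt}. They found the limiting GMRES residual, for fixed $k$, for the identity plus a scaled Gaussian matrix. We know of no earlier matching bounds for refinement with an arbitrary matrix $A$. The use of the orthogonal expansion of $\det(I+zK)$ follows Basak and Zeitouni \cite{bz} and Bordenave, Chafa\"{\i} and Garc\'{\i}a-Zelada \cite{bcg}. The main new step is a lower bound for the derivative of this determinant at all its zeros, uniform in $A$ (Lemma \ref{key}).

Section 2 contains the upper bound, in a form that also covers stochastic rounding. The lower bound is proved in Section 3. Constant parameters are treated in Section 4, and Section 5 works out two standard classes of test matrices.

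\section{Upper bound for the error}

We write $J_{ab}$ for the matrix with a one in position $(a,b)$ and zeros elsewhere. Expand
\[
f(z)=\det(I+zK)=\sum_{j=0}^nf_jz^j,\qquad
\adj(I+zK)=\sum_{j=0}^{n-1}F_jz^j .
\]
Since $f(z)=\det(A+zE)/\det A$ and $\adj(I+zK)=\adj(A+zE)A/\det A$, the number $f_j$ and the entries of $F_j$ are homogeneous polynomials of degree $j$ in $E$. They are \emph{multi-affine}, that is, affine in each entry of $E$ separately.

\begin{lemma}\label{moments}
Let the entries of $E$ be independent, with mean $0$ and variance $\nu^2$. Then coefficients of different degrees are orthogonal in $L^2$, and
\[
\Ex f_j^2=c_j,\qquad \Ex\|F_j\|_F^2=nw_j .
\]
\end{lemma}

\begin{proof}
Distinct multi-affine monomials are orthogonal, and their second moments depend only on $\nu$. This proves the first claim and allows us to take $E$ Gaussian. By the singular value decomposition, $K$ is then orthogonally similar to a matrix with independent centered entries whose variance in row $i$ is $s_i^2=\nu^2/\sigma_i^2$. We may replace $K$ by that matrix.

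Now $f_j$ is the sum of the principal minors of order $j$, and each minor has $j!$ terms. Hence $\Ex f_j^2=c_j$. Also $(F_j)_{ba}=\partial f_{j+1}/\partial K_{ab}$, so
\[
\Ex\|F_j\|_F^2=(j+1)!\sum_{|\mathcal I|=j+1}\ \sum_{a\in\mathcal I}\ \prod_{i\in\mathcal I\setminus\{a\}}s_i^2=(j+1)(n-j)c_j. \qedhere
\]
\end{proof}

By Newton's inequalities the sequence $c_0,\ldots,c_n$ is log-concave, and hence so is $w_0,\ldots,w_{n-1}$. Moreover $c_j\le w_j\le nc_j$ for $j<n$. The number $c_j$ is the sum of $s_{i_1}^2\cdots s_{i_j}^2$ over ordered tuples of distinct indices, where $\sum s_i^2=\rho^2$ and $s_i^2\le\rho^2/d$. Therefore
\begin{equation}\label{cj}
c_j\le\rho^{2j}\quad\mbox{for all }j,\qquad c_j\ge\rho^{2j}(1-j/d)^j\quad\mbox{for }j\le d .
\end{equation}

\begin{lemma}\label{dual}
For $0\le k<n$ we have
\begin{equation}\label{dualeq}
\frac1{\Lambda_k}=\min\sum_{j=0}^{n-1}\frac{Y_j^2}{w_j},
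\end{equation}
where the minimum is over real polynomials $Y(z)=\sum_{j<n}Y_jz^j$ that are divisible by $(z-1)^k$ and satisfy $Y(0)=1$. For $1\le k<n$ the following estimates hold.
\begin{itemize}
\item[(a)] $\Lambda_k\le\min\{1,w_k\}\le(k+1)c_k$.
\item[(b)] If $m\ge1$ is an integer and $m+k\le n$, then
\[
\frac1{\Lambda_k}\le1+4^k\binom{m+k}{k}^2\max_{m\le j<m+k}\frac1{c_j}.
\]
\item[(c)] If $\rho<1$, $N\ge1$ is an integer and $Nk<d$, then
\[
\Lambda_k^{1/(2k)}\ge\rho\,\frac{(1-Nk/d)^{N/2}}{1+\rho^N}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
As $w_0=1$, the number $\Lambda_k$ is the squared distance, with weights $w_j$, from $(1,0,\ldots,0)$ to the subspace of vectors $(P(j))_{j<n}$ with $\deg P<k$. A vector $(Y_j)$ annihilates this subspace exactly when $(z-1)^k$ divides $Y$. So (\ref{dualeq}) is the dual formula for the distance.

(a) The choice $P=0$ gives $\Lambda_k\le1$. Suppose $w_k<1$. By log-concavity, $r=(w_{k-1}/w_k)^{1/2}>1$, and $w_jr^{2j}$ is largest at $j=k$. For admissible $Y$, Jensen's formula shows that the geometric mean of $|Y|$ on $|z|=r$ is at least $r^k$. Thus
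\[
r^{2k}\le\sum_jY_j^2r^{2j}\le w_kr^{2k}\sum_jY_j^2/w_j .
\]

(b) Take
\[
Y(z)=1-m\binom{m+k-1}{m}\int_0^zt^{m-1}(1-t)^{k-1}\,dt .
\]
By the beta integral $Y(1)=0$, so $Y$ is admissible. Apart from $Y_0$, only the coefficients with $m\le j<m+k$ are nonzero, and the sum of their moduli is at most $2^k\binom{m+k}k$.

(c) Take $Y=y^k$ with $y(z)=(1-z)(1-(\rho^2z)^N)/(1-\rho^2z)$, a polynomial of degree $N$. On $|z|=1/\rho$ we have $|1-z|=|1-\rho^2z|/\rho$, and so $|y|\le(1+\rho^N)/\rho$. Hence $\sum Y_j^2\rho^{-2j}\le((1+\rho^N)/\rho)^{2k}$. By (\ref{cj}), $w_j\ge\rho^{2j}(1-Nk/d)^{Nk}$ for $j\le Nk$, and (c) follows.
\end{proof}

Parts (a) and (b), the latter with $m=k$, give a simple approximate form of $\Lambda_k$. Write $c_j(\nu)$ to show the dependence on $\nu$. For $k\le j\le 2k\le n$, log-concavity gives $64^{-k}c_j(\nu)\ge c_j(\nu/8)\ge\min\{1,c_{2k}(\nu/8)\}$. Hence
\begin{equation}\label{simple}
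\tfrac12\min\{1,c_{2k}(\nu/8)\}\le\Lambda_k\le(k+1)\,c_k(\nu),\qquad 1\le k\le n/2 .
\end{equation}

The upper bound does not need independent errors.

\begin{theorem}\label{upper}
Let $E=\sum_{t=1}^N\xi_tJ_{a_tb_t}$, where the position $(a_t,b_t)$ is determined by the past, and $\xi_t$ is square integrable with conditional mean zero given the past. Let $V_{ab}$ be the sum of the conditional variances of the $\xi_t$ placed at $(a,b)$. Let $\mathcal E$ be the event that $A+E$ is nonsingular and all $V_{ab}\le\nu^2$. Then for every $k$
\[
\Ex\Big[\mathbf 1_{\mathcal E}\,\min_{\varphi\in\Pk}\frac1n\|\varphi(T)\|_F^2\Big]\le\Lambda_k .
\]
In particular this holds under {\rm(R)}, where $\Prob(\mathcal E)=1$.
\end{theorem}

\begin{proof}
Let $P$ attain the minimum in (\ref{Lambda}), and put
\[
\Phi(E)=I-\sum_{j=0}^{n-1}P(j)F_j=I-P\Big(z\frac{d}{dz}\Big)\adj(I+zK)\Big|_{z=1}.
\]
If $A+E$ is nonsingular, then $\adj(I+zK)=f(z)(I+zK)^{-1}$ near $z=1$. The $m$th derivative of $(I+zK)^{-1}$ at $z=1$ is $(-1)^mm!\,(I-T)^mT$. Only orders $m<k$ occur, so $\Phi(E)=\varphi(T)$ for some $\varphi\in\Pk$, which depends on $E$.

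For a matrix $W$ with nonnegative entries, let $G_W$ have independent centered normal entries with variances $W_{ab}$. Define
\[
\mathcal H(X,W)=\Ex\|\Phi(X+G_W)\|_F^2 .
\]
If all $W_{ab}=\nu^2$, then $\mathcal H(0,W)=n\Lambda_k$ by Lemma \ref{moments}. Since $\Phi$ is multi-affine, $\Ex\,\Phi(X+G_W)=\Phi(X)$, whence $\mathcal H(X,W)\ge\|\Phi(X)\|_F^2$. For the same reason, as a function of one pair $(X_{ab},W_{ab})$, $\mathcal H$ is a linear combination of $1$, $X_{ab}$ and $X_{ab}^2+W_{ab}$.

Replace $\xi_t$ and all later terms by zero as soon as the conditional variance of $\xi_t$ would raise the running total at its position above $\nu^2$. This is decided by the past, and it changes nothing on $\mathcal E$. Let $E_t$ be the partial sums, and let $W_t$ have the entries $\nu^2$ minus the running totals. Step $t$ adds $\xi_t$ to one entry of $E_{t-1}$ and subtracts its conditional variance from the same entry of $W_{t-1}$. So $\mathcal H(E_t,W_t)$ is a nonnegative martingale, and
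\[
\Ex\big[\mathbf 1_{\mathcal E}\|\Phi(E)\|_F^2\big]\le\Ex\,\mathcal H(E_N,W_N)=n\Lambda_k. \qedhere
\]
\end{proof}

The quantity $\|\varphi(T)\|_F^2/n$ is the mean of $\|\varphi(T)v\|^2$ over unit vectors $v$. The theorem applies to an actual floating point computation.

\begin{corollary}\label{sr}
Let $A$ be rounded and then factorized by Gaussian elimination with any pivoting rule, using stochastic rounding with unit roundoff $u$, without underflow or overflow. Fix $\beta>0$. Let $\mathcal E'$ be the event that all pivots are nonzero, and that the entries of $A$ and of the reduced matrices, and all products and differences before rounding, are at most $\beta$ in modulus. Then with $\nu=\sqrt{2n}\,u\beta$, for $1\le k<n$,
\[
\Ex\Big[\mathbf 1_{\mathcal E'}\min_{\varphi\in\Pk}\frac1n\|\varphi(T)\|_F^2\Big]\le\Lambda_k\le(k+1)!\;e_k\Big(\frac{\nu^2}{\sigma_1^2},\ldots,\frac{\nu^2}{\sigma_n^2}\Big).
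\]
\end{corollary}

\begin{proof}
Stochastic rounding of a number $x$ has conditional mean $x$ (see \cite{chm}). Its two outcomes are at most $2u|x|$ apart, so its variance is at most $u^2x^2$. Keep the original numbering of rows and columns, and let $a_{pq}$ be the current pivot. The rounding error of the multiplier $a_{iq}/a_{pq}$, multiplied by $a_{pq}$, is added to $E_{iq}$. The two rounding errors in the update of $a_{ij}$ are added, up to sign, to $E_{ij}$. Counting the initial rounding, each position receives at most $2n$ terms. On $\mathcal E'$ each has conditional variance at most $u^2\beta^2$, so $\mathcal E'\subset\mathcal E$.
\end{proof}

\section{Lower bound for the error}

In this section we assume (R). Dividing $A$ and $E$ by $\nu$, we take $\nu=1$ in all lemmas and proofs. The entries of $E$ then have a density bounded by $1/2$. The letters $C,C_0,C_1,\ldots$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from one occurrence to the next.

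For $M\in\mathbb C^{n\times n}$ with singular values $\sigma_i(M)$, and for $\tau>0$, put
\begin{equation}\label{Psi}
\begin{split}
\Psi(M,\tau)&=\sum_{j=0}^nj!\,\tau^je_{n-j}\big(\sigma_1(M)^2,\ldots,\sigma_n(M)^2\big)\\
&=\int_0^\infty e^{-t}\det(MM^*+t\tau I)\,dt .
\end{split}
\end{equation}
Let $X$ have independent centered entries with $\Ex|X_{ab}|^2=\tau$. Expansion in monomials and the Cauchy--Binet formula give $\Ex|\det(M+X)|^2=\Psi(M,\tau)$. Consequently
\begin{equation}\label{semi}
\Ex\,\Psi(M+X,\tau')=\Psi(M,\tau+\tau').
\end{equation}
The root mean square of $f(z)$ is $g(|z|)$, where
\[
g(r)^2=\sum_{j=0}^nc_jr^{2j}=\frac{\Psi(A,r^2)}{(\det A)^2}.
\]

The first lemma says that $\log\Psi$ varies slowly, with a bound that depends on neither $M$ nor $n$.

\begin{lemma}\label{smooth}
If $h_{ab}\in\mathbb C$ and $|h_{ab}|\le h\sqrt\tau$ for all $a,b$, then
\begin{equation}\label{grad}
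\bigg(\sum_{a,b}\Big(\frac{\Psi(M+h_{ab}J_{ab},\tau)}{\Psi(M,\tau)}-1\Big)^2\bigg)^{1/2}\le2h+h^2 .
\end{equation}
In particular, $\log\Psi(\cdot,\tau)$ is Lipschitz with constant $2/\sqrt\tau$ in the Frobenius norm.
\end{lemma}

\begin{proof}
Let $s=\sqrt{t\tau}$ and $D(t)=\det(MM^*+s^2I)$. Put $B=(MM^*+s^2I)^{-1}$, $B'=(M^*M+s^2I)^{-1}$ and $X=M^*B$. Then
\[
D(t)=\det\begin{pmatrix}M&sI\\-sI&M^*\end{pmatrix},\qquad
\begin{pmatrix}M&sI\\-sI&M^*\end{pmatrix}^{-1}=\begin{pmatrix}X&-sB'\\ sB&X^*\end{pmatrix}.
\]
Adding $h_{ab}J_{ab}$ to $M$ changes two entries of the block matrix. By the determinant formula for a rank two update, it multiplies $D(t)$ by
\[
1+\Delta_{ab}(t)=|1+h_{ab}X_{ba}|^2+|h_{ab}|^2s^2B_{aa}B'_{bb}.
\]
The singular value decomposition gives $\|X\|_F^2+s^2\|B\|_F\|B'\|_F=\tr B$. Therefore
\[
\|\Delta(t)\|_F\le2h\sqrt{\tau\tr B}+h^2\tau\tr B .
\]
The left side of (\ref{grad}) is the Frobenius norm of the mean of $\Delta(t)$ with respect to the probability density $e^{-t}D(t)/\Psi(M,\tau)$. Now $\tau\tr B=D'(t)/D(t)$, and
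\[
\int_0^\infty e^{-t}D'(t)\,dt=\Psi(M,\tau)-D(0)\le\Psi(M,\tau).
\]
So the mean of $\tau\tr B$ is at most $1$, and (\ref{grad}) follows from Jensen's inequality. Letting $h\to0$, with arbitrary phases of the $h_{ab}$, bounds the gradient of $\log\Psi$ by $2/\sqrt\tau$.
\end{proof}

We use two standard concentration results \cite[Chapter 5]{blm}. Let $X$ be a Lipschitz function of a standard normal vector, with constant at most $\ell$. Alternatively, let $X$ be a function of independent random signs such that, at every point, the squares of its changes under single sign flips sum to at most $\ell^2$. In both cases $\Ex\exp(\pm(X-\Ex X))$ is bounded by a constant that depends only on $\ell$.

\begin{lemma}\label{negative}
Let $\eta=2^{-L}$ with an integer $L\ge1$, let $z\in\mathbb C\setminus\{0\}$, and put
\[
R(z)=\frac{\Psi(A+zE,\eta^2|z|^2)}{\Psi(A,|z|^2)} .
\]
Then $\Ex[1/R(z)]\le\eta^{-C}$.
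\end{lemma}

\begin{proof}
We may write $E=\sum_{l=1}^L2^{-l}Z_l+2^{-L}E'$ with independent terms, where $E'$ is distributed as $E$. The entries of $Z_l$ are independent. They are centered normal with variance $3$ in the Gaussian case, and $\pm\sqrt3$ with equal probabilities in the uniform case. Put
\[
M_l=A+z\sum_{i\le l}2^{-i}Z_i,\qquad\tau_l=4^{-l}|z|^2,\qquad\Psi_l=\Psi(M_l,\tau_l)
\]
for $0\le l\le L$, and $\Psi_{L+1}=\Psi(A+zE,\tau_L)$. Let $\Ex_l$ denote expectation given $Z_1,\ldots,Z_{l-1}$. By (\ref{semi}), $\Ex_l\Psi_l=\Psi_{l-1}$ for $1\le l\le L$, and $\Ex_{L+1}\Psi_{L+1}=\Psi(M_L,2\tau_L)\ge\Psi_L$.

By Lemma \ref{smooth}, $X_l=\log\Psi_l$ is a $2$-Lipschitz function of $Z_l$, or of $E'$ when $l=L+1$. Gaussian concentration applies to a Gaussian $Z_l$. It also applies to $E'$, because a uniform variable is a Lipschitz function of a normal one. If $Z_l$ consists of signs, one flip changes $X_l$ by some $x$ with $|x|\le4\sqrt3$, so that $|x|\le C|e^x-1|$. Then (\ref{grad}) with $h=2\sqrt3$ bounds the sum of the squared changes by a constant.

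In every case there is an absolute constant $\gamma\ge1$ such that
\[
\Ex_l[\Psi_l]\;\Ex_l[1/\Psi_l]=\Ex_l\big[e^{X_l-\Ex_lX_l}\big]\;\Ex_l\big[e^{\Ex_lX_l-X_l}\big]\le\gamma .
\]
Hence $\Ex_l[1/\Psi_l]\le\gamma/\Psi_{l-1}$, and $\Ex[\Psi_0/\Psi_{L+1}]\le\gamma^{L+1}\le\eta^{-C}$.
\end{proof}

To pass from $\Psi$ back to determinants we use two implications:
\begin{align}
\sigma_n(M)^2\ge2n\tau\ &\Longrightarrow\ \Psi(M,\tau)\le2|\det M|^2,\label{back1}\\
\det M=0,\ \ \sigma_{n-1}(M)^2\ge2n\tau\ &\Longrightarrow\ \Psi(M,\tau)\le4\tau\|\adj M\|_F^2.\label{back2}
\end{align}
Both follow from $j!\,e_j\le e_1^j$, applied to the inverse squares of the nonzero singular values. In the first case the $j$th term of the sum (\ref{Psi}) is at most $2^{-j}|\det M|^2$. In the second it is at most $j2^{1-j}\tau\|\adj M\|_F^2$.

The next estimates are of a known type (see \cite{bgks}, \cite{sst}). We give a short proof that allows any complex shift.

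\begin{lemma}\label{sing}
For every fixed $M\in\mathbb C^{n\times n}$ and $t>0$,
\[
\Prob(\sigma_n(M+E)\le t)\le n^3t,\qquad\Prob(\sigma_{n-1}(M+E)\le t)\le16n^8t^4 .
\]
\end{lemma}

\begin{proof}
Almost surely all square submatrices of $M+E$ are nonsingular. Let $X=(M+E)^{-1}$. The inverse of a square submatrix of $X$ is a Schur complement in $M+E$. So it is a block of $E$ plus a matrix independent of that block.

If $\sigma_n(M+E)\le t$, some entry of $X$ has a reciprocal of modulus at most $nt$. For each of the $n^2$ entries this has probability at most $nt$.

If $\sigma_{n-1}(M+E)\le t$, perform two steps of elimination with complete pivoting on $X$. The first step subtracts a matrix of rank one, so both pivots have modulus at least $\sigma_2(X)/n\ge1/(nt)$. The unit triangular factors have entries of modulus at most $1$. Hence the inverse of the selected $2\times2$ submatrix has entries of modulus at most $2nt$. For each of the at most $n^4$ submatrices this has probability at most $(2nt)^4$.
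\end{proof}

\begin{lemma}\label{key}
Let $Q\ge\max\{n,10\}$. With probability $1-O(1/Q)$, the polynomial $f$ has $n$ simple zeros $z_1,\ldots,z_n$, and
\begin{equation}\label{keyeq}
|z_if'(z_i)|\ge Q^{-C}g(|z_i|),\qquad i=1,\ldots,n .
\end{equation}
\end{lemma}

\begin{proof}
The leading coefficient and the discriminant of $f$ are nonzero polynomials in $E$, as the choice $E=A\,\mathrm{diag}(1,\ldots,n)$ shows. So the first claim holds almost surely. By Markov's inequality we may assume, at a cost $O(1/Q)$ in probability, that
\begin{equation}\label{good}
\|E\|_F\le Q^2,\qquad|f_j|\le Q\sqrt{c_j}\quad(0\le j\le n).
\end{equation}
Let $\eta$ be the power of two in $(Q^{-10}/2,Q^{-10}]$. Lemma \ref{negative} gives $\Ex[1/R(z)]\le Q^{C_0}$ for every $z\ne0$. Write $\partial_{ab}$ for differentiation with respect to $E_{ab}$ at fixed $z$. We first locate the zeros, and then bound $\sum_{a,b}|\partial_{ab}f(z_i)|$ from below and from above.

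\medskip

\emph{Step 1: location of the zeros.} Fix $z\ne0$. By Lemma \ref{sing} with $M=A/z$, we have $\sigma_n(A+zE)\ge Q^{-5}|z|$ except with probability $Q^{-2}$. Also $R(z)\ge Q^{-C_0-2}$ except with probability $Q^{-2}$. Hence (\ref{back1}) gives
\begin{equation}\label{point}
\Prob\big(|f(z)|<Q^{-C_1}g(|z|)\big)\le2Q^{-2}.
\end{equation}

The radii $r_j=(c_{j-1}/c_j)^{1/2}$, $1\le j\le n$, are nondecreasing. Put $r_0=0$, $r_{n+1}=\infty$, $H=Q^{C_1+2}$ and
\[
\Omega=\bigcup_{j=1}^n\{z:\ r_j/H\le|z|\le Hr_j\}.
\]
Every nonzero $z\notin\Omega$ lies in a gap $Hr_j<|z|<r_{j+1}/H$, where $0\le j\le n$. In this gap $\sqrt{c_l}\,|z|^l\le H^{-|l-j|}\sqrt{c_j}\,|z|^j$ for all $l$. So (\ref{good}) yields
\begin{equation}\label{dom}
|f(z)-f_jz^j|\le4Q^{-C_1-1}\sqrt{c_j}\,|z|^j .
\end{equation}
Apply (\ref{point}) at one fixed point of each nonempty gap. With probability $1-O(1/Q)$, for all these gaps,
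\[
|f_j|\ge(Q-4)Q^{-C_1-1}\sqrt{c_j}>4Q^{-C_1-1}\sqrt{c_j}.
\]
By (\ref{dom}) no gap contains a zero. Thus all $z_i$ lie in $\Omega$.

\medskip

\emph{Step 2: the lower bound.} The set $\Omega$ consists of $n$ annuli of logarithmic width $O(\log Q)$. It therefore has a deterministic subset of $O(Q^{26})$ points such that every $z\in\Omega$ satisfies $|z-z'|\le Q^{-12}|z'|$ for one of these points $z'$. By Lemma \ref{sing}, Markov's inequality and a union bound, with probability $1-O(1/Q)$ all the points $z'$ satisfy
\[
\sigma_{n-1}(A+z'E)\ge Q^{-9}|z'|,\qquad R(z')\ge Q^{-C_0-27}.
\]
By (\ref{good}), $\|(z-z')E\|_F\le Q^{-10}|z'|\le2\eta|z'|$. So by Lemma \ref{smooth}, replacing $A+z'E$ by $A+zE$ changes $\log\Psi(\cdot,\eta^2|z'|^2)$ by at most $4$. Replacing $|z'|$ by $|z|$ in the second argument of $\Psi$ changes its value by a factor between $(1-Q^{-12})^{2n}$ and $(1+Q^{-12})^{2n}$. Consequently, for all $z\in\Omega$,
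\[
\sigma_{n-1}(A+zE)\ge\tfrac12Q^{-9}|z|,\qquad R(z)\ge Q^{-2C_2}.
\]
At a zero $z_i\in\Omega$ we can now apply (\ref{back2}) with $\tau=\eta^2|z_i|^2$. Since $\partial_{ab}f(z)=z\,\adj(A+zE)_{ba}/\det A$ and $2\eta\le1$, we obtain
\begin{equation}\label{below}
\sum_{a,b}|\partial_{ab}f(z_i)|\ge\frac{|z_i|\,\|\adj(A+z_iE)\|_F}{|\det A|}\ge Q^{-C_2}g(|z_i|).
\end{equation}

\emph{Step 3: the upper bound.} We claim that for each $(a,b)$
\begin{equation}\label{speed}
\Ex\sum_{i:\,z_i\in\Omega}\frac{|\partial_{ab}f(z_i)|}{|z_if'(z_i)|}=O(Q^3).
\end{equation}
Here the expectation is over all $E$, without the restriction (\ref{good}). Each term is the relative speed of a zero as $E_{ab}$ varies, and we shall bound the total distance that the zeros can travel.

Fix all entries except $t=E_{ab}$. Then $f=\alpha+t\beta$, where $\alpha$ and $\beta=\partial_{ab}f$ are polynomials in $z$ of degree at most $n$, with $\alpha(0)=1$ and $\beta(0)=0$. We may assume $\beta\not\equiv0$, so that $\psi=-\alpha/\beta$ is a nonconstant rational function. Zeros with $\beta(z_i)=0$ contribute nothing. The others satisfy $\psi(z_i)=t$ and $f'(z_i)=-\beta(z_i)\psi'(z_i)$. The conditional expectation in (\ref{speed}) is thus at most
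\[
\frac12\int_{\mathbb R}\ \sum_{z\in\Omega:\ \psi(z)=t}\frac{dt}{|z\psi'(z)|}=\frac12\int_{\Gamma\cap\Omega}\frac{|dz|}{|z|},\qquad\Gamma=\psi^{-1}(\mathbb R).
\]
The curve $\Gamma$ lies in the zero set of $\mathrm{Im}\big(\alpha(z)\overline{\beta(z)}\big)$, which is a nonzero polynomial in $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$. On a ray from the origin it is a polynomial of degree at most $2n$. On a circle centered at the origin it is a trigonometric polynomial of degree at most $n$. So all but finitely many of these rays and circles meet $\Gamma$ in at most $2n$ points. Since $|dz|/|z|\le|d\arg z|+\big|d\log|z|\big|$, we get
\[
\int_{\Gamma\cap\Omega}\frac{|dz|}{|z|}\le2n(2\pi+2n\log H)=O(Q^3),
\]
which proves (\ref{speed}).

Sum (\ref{speed}) over $a,b$ and use Markov's inequality. With probability $1-O(1/Q)$, every zero in $\Omega$ satisfies $\sum_{a,b}|\partial_{ab}f(z_i)|\le Q^6|z_if'(z_i)|$. Together with Step 1 and (\ref{below}), this gives (\ref{keyeq}).
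\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{n\times n}$ be nonsingular, $n\ge2$, $\nu>0$ and $0<\delta<1$. Let $E$ satisfy {\rm(R)}, and let $v$ be uniformly distributed on the unit sphere of $\mathbb R^n$ and independent of $E$. Then with probability at least $1-\delta$, for all $k\ge0$,
\[
(\delta/n)^C\sqrt{\Lambda_k}\le\min_{\varphi\in\Pk}\|\varphi(T)v\|\le\min_{\varphi\in\Pk}\|\varphi(T)\|\le n\sqrt{2\Lambda_k/\delta}.
\]
\end{theorem}

\begin{proof}
For $k\ge n$ all terms vanish. For $k<n$, Theorem \ref{upper} and Markov's inequality show that the last inequality fails with probability at most $\delta/(2n)$. So it holds for all $k$ with probability at least $1-\delta/2$.

Suppose that (\ref{keyeq}) holds. Every polynomial $U$ of degree less than $n$ has the partial fraction expansion
\begin{equation}\label{pf}
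\frac{U(z)}{f(z)}=\sum_{i=1}^n\frac{U(z_i)}{f'(z_i)(z-z_i)} .
\end{equation}
The eigenvalues of $K$ are $-1/z_i$, so those of $T$ are $\lambda_i=z_i/(z_i-1)$. Let $k<n$ and $\varphi\in\Pk$, and let $Y$ attain the minimum in (\ref{dualeq}). Since $(z-1)^k$ divides $Y$, the function
\[
U(z)=Y(z)\,\varphi\Big(\frac z{z-1}\Big)
\]
is a polynomial of degree less than $n$, and $U(0)=1$. By the Cauchy--Schwarz inequality and $w_j\le nc_j$, we have $|Y(z)|\le\sqrt{n/\Lambda_k}\;g(|z|)$. Taking $z=0$ in (\ref{pf}) gives
\[
1\le\sum_{i=1}^n\frac{|Y(z_i)|\,|\varphi(\lambda_i)|}{|z_if'(z_i)|}\le\frac{n^{3/2}Q^C}{\sqrt{\Lambda_k}}\,\max_i|\varphi(\lambda_i)| .
\]

Let $y_i$ be a unit left eigenvector of $T$ for $\lambda_i$. Then $\|\varphi(T)v\|\ge|\varphi(\lambda_i)|\,|y_i^*v|$. The real or the imaginary part of $y_i$ has norm at least $1/\sqrt2$, so given $E$ the probability that $|y_i^*v|\le t$ is $O(\sqrt n\,t)$. Thus all $|y_i^*v|\ge Q^{-3}$ with probability $1-O(1/Q)$. On these events
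\[
\|\varphi(T)v\|\ge Q^{-C-5}\sqrt{\Lambda_k}
\]
for all $k$ and all $\varphi\in\Pk$. It remains to take for $Q$ a sufficiently large absolute multiple of $n/\delta$.
\end{proof}

The polynomial in the lower bound may depend on $A$, $E$ and $v$ in any way. The bound thus holds for every adaptive choice of the parameters when, for example, $x_0=0$ and $x^*$ is a standard normal vector. Starting from the solution given by $S$ amounts to one more step with $\omega=1$.

The same estimates hold for $A(A+E)^{-1}$ in place of $T$. Indeed, this matrix has the eigenvalues of $T$, and its transpose is the matrix $T$ built from $A^T$ and $E^T$. So for $x_0=0$ and a standard normal $b$, the relative residual of full GMRES, preconditioned by $S$ on the right, also equals $\sqrt{\Lambda_k}$ up to the factors in (\ref{law}).

\section{The best relaxation parameter}

Throughout this section we consider a sequence of problems such that
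\begin{equation}\label{regime}
\mbox{(R) holds},\qquad n\to\infty,\qquad\rho>0\mbox{ is fixed},\qquad d/\log n\to\infty .
\end{equation}
The condition numbers may grow arbitrarily fast. The radius $\rho$ in the next lemma is the one suggested by the single ring theorem \cite{gkz}. We give a proof, since under (\ref{regime}) the relevant singular values may be a vanishing fraction of the total.

\begin{lemma}\label{spec}
Assume {\rm(\ref{regime})}.
\begin{itemize}
\item[(a)] For each fixed $\mu\in\mathbb C$ with $|\mu|=\rho$, the distance from $\mu$ to the spectrum of $K$ tends to zero in probability.
\item[(b)] For each fixed $r<1/\rho$, with probability tending to one, $I+zK$ is nonsingular and $\|(I+zK)^{-1}\|\le n$ for all $|z|\le r$.
\end{itemize}
\end{lemma}

\begin{proof}
After rescaling $A$, $E$ and $z$ we may take $\nu=\rho=1$, so that $\sigma_n^2=d$. Choose integers $m$ with $m/\log n\to\infty$ and $m/d\to0$.

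(a) Let $z_0=-1/\mu$, $\varepsilon>0$ and $U(z)=((1+z/z_0)/2)^m$. Choose $\gamma>0$ so small that $|U(z)|\le(1-\gamma)^m$ whenever $|z|\le1+\gamma$ and $|z-z_0|\ge\varepsilon$. For $|z|\ge1+\gamma$ we have $|U(z)|\le|z|^m$, while (\ref{cj}) gives $g(|z|)\ge(1-2m/d)^m|z|^{2m}$. Also $g\ge1$. Hence there is $\gamma'>0$ such that, for large $n$,
\[
|U(z)|\le e^{-\gamma'm}g(|z|)\qquad\mbox{whenever }|z-z_0|\ge\varepsilon .
\]
Suppose that (\ref{keyeq}) holds with $Q=n$ and that no zero of $f$ is within $\varepsilon$ of $z_0$. Then (\ref{pf}) at $z_0$ gives
\[
1/|f(z_0)|\le(1+1/\varepsilon)\,n^{C+1}e^{-\gamma'm}<1/n
\]
for large $n$. But $\Ex|f(z_0)|^2\le n+1$, so the probability of this tends to zero.

(b) First let $E$ be Gaussian. Given a unit vector $x$, run the Arnoldi process for $K$ from $v_1=x$. It produces orthonormal $v_1,\ldots,v_m$, and $v_{j+1}$ depends only on $Ev_1,\ldots,Ev_j$. So for $V=(v_1,\ldots,v_m)$, the matrix $G=EV$ has independent standard normal entries. The vectors $x,Kx,\ldots,K^{m-1}x$ lie in the range of $V$, whence
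\[
\|K^mx\|\le\|KV\|^m=\|A^{-1}G\|^m .
\]
The Chevet--Gordon inequality \cite[Proposition 10.1]{hmt} gives
\[
\Ex\|A^{-1}G\|\le\|A^{-1}\|_F+\sqrt m\,\|A^{-1}\|=1+\sqrt{m/d}.
\]
By Gaussian concentration, $\|A^{-1}G\|\le1+2\sqrt{m/d}$ except with probability $e^{-m/2}$. Apply this to the $n$ coordinate vectors $x$. With probability tending to one, the spectral radius of $K$ is at most
\[
\|K^m\|_F^{1/m}\le n^{1/(2m)}\big(1+2\sqrt{m/d}\big)=1+o(1).
\]

We continue as in \cite{bcg}. For either distribution of $E$, we have $\Ex|f(z)|^2\le(1-|z|^2)^{-1}$ for $|z|<1$. So the laws of $f$ are tight in the space of analytic functions on the unit disc. Every limit in distribution takes the value $1$ at $0$. In the Gaussian case it has no zeros, by the bound on the spectral radius and Hurwitz's theorem.

The uniform case has the same limits. To see this, let $A'$ be $A$ without row $a$ and column $b$. Then $\sigma_i(A')\le\sigma_i$ for $i<n$, so the integral in (\ref{Psi}) gives
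\[
\Ex|\partial_{ab}f(z)|^2=\frac{|z|^2\,\Psi(A',|z|^2)}{(\det A)^2}\le\frac{|z|^2g(|z|)^2}{\sigma_n^2}.
\]
Taking $|z|=1/2$ we find $\Ex(\partial_{ab}f_j)^2\le4^j/d\to0$ for fixed $j$. We now use the invariance principle \cite[Theorem 2.1]{moo}. It concerns multi-affine polynomials of bounded degree and variance, in independent standardized variables with bounded third absolute moments. If the largest second moment of a partial derivative tends to zero, then replacing the variables by normal ones does not change the limiting distributions. Applied to linear combinations of $f_1,\ldots,f_j$, it shows that the limits of $f$ agree in the two cases.

In both cases, therefore, $\max_{|z|\le r}1/|f(z)|$ is bounded in probability. By Lemma \ref{moments} and (\ref{cj}),
\[
\Ex\max_{|z|\le r}\|\adj(I+zK)\|_F\le\sqrt n\,\sum_{j\ge0}\sqrt{j+1}\;r^j .
\]
Since $(I+zK)^{-1}=\adj(I+zK)/f(z)$, part (b) follows.
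\end{proof}

For $\rho<1$ and $\omega>0$ put
\[
q(\omega)=\max\Big\{\Big|1-\frac\omega{1+\rho}\Big|,\ \Big|1-\frac\omega{1-\rho}\Big|\Big\}.
\]
Then $q(\omega)<1$ exactly when $\omega<2(1-\rho)$. Moreover
\[
q(1)=\frac\rho{1-\rho},\qquad\min_\omega q(\omega)=q(1-\rho^2)=\rho,
\]
and the minimizer is unique.

\begin{theorem}\label{relax}
Assume {\rm(\ref{regime})}, and let $v$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(a)] Let $\rho<1$, and fix $\omega>0$ and $0<\varepsilon<\rho$. With probability tending to one,
\[
(q(\omega)-\varepsilon)^k\le\|(I-\omega T)^k\|\le n\,(q(\omega)+\varepsilon)^k\qquad\mbox{for all }k\ge0 .
\]
\item[(b)] Let $\rho<1$, $k/\log n\to\infty$ and $k/d\to0$. Then
\[
\min_{\varphi\in\Pk}\|\varphi(T)v\|^{1/k}\to\rho\qquad\mbox{in probability.}
\]
\item[(c)] Let $\rho>1$. There are an absolute constant $C$ and a number $a>0$, depending only on $\rho$, for which the following holds with probability tending to one. The spectral radius of $I-\omega T$ exceeds $1$ for every real $\omega\ne0$, and
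\[
\min_{\varphi\in\Pk}\|\varphi(T)v\|\ge n^{-C}\qquad\mbox{for all }k\le ad .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{spec}(a), $T$ has eigenvalues tending to $1/(1+\rho)$ and $1/(1-\rho)$. This gives the lower bound. For $\rho<s<1$, Lemma \ref{spec}(b) and Cauchy's formula give
\[
\|(I-\omega T)^k\|\le n\max_{|\mu|=s}\Big|1-\frac\omega{1+\mu}\Big|^k .
\]
The map $\mu\mapsto1/(1+\mu)$ takes the circle $|\mu|=s$ to the circle with diameter $[1/(1+s),1/(1-s)]$. So the maximum is attained at $\mu=s$ or $\mu=-s$. Now take $s$ close to $\rho$.

(b) By Theorem \ref{main} with $\delta=1/n$, it suffices to show that $\Lambda_k^{1/(2k)}\to\rho$. Lemma \ref{dual}(a) and (\ref{cj}) give $\Lambda_k\le(k+1)\rho^{2k}$. Lemma \ref{dual}(c) shows that the lower limit is at least $\rho/(1+\rho^N)$ for every fixed $N$.

(c) By Lemma \ref{spec}(a), $T$ has eigenvalues tending to $1/(1+\rho)>0$ and to $1/(1-\rho)<0$. For any real $\omega\ne0$, one of them satisfies $\mathrm{Re}(1-\omega\lambda)>1$.

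Next let $m=\lfloor(1-1/\rho)d/2\rfloor$. By (\ref{cj}), $c_j\ge\rho^j\ge\rho^m$ for $m\le j\le2m$. If $k\ge1$ and $k/m$ is at most a sufficiently small constant depending on $\rho$, then $k\le m$ and
\[
4^k\binom{m+k}k^2\le\big(2e(1+m/k)\big)^{2k}\le\rho^m .
\]
Lemma \ref{dual}(b) gives $\Lambda_k\ge1/2$, and we apply Theorem \ref{main} with $\delta=1/n$.
\end{proof}

\section{Examples}

We evaluate the bounds analytically for two kinds of singular value distribution that are commonly used to test mixed precision refinement. The singular vectors are arbitrary, and $E$ satisfies (R).

\begin{example}\label{few}
Suppose that $A$ has only $\ell<n$ small singular values, in the sense that
\[
\rho_\ell=\nu\Big(\sum_{i\le n-\ell}\sigma_i^{-2}\Big)^{1/2}<1 .
\]
Group the terms of $c_k$ by the number $j$ of indices greater than $n-\ell$, and use $k!/(k-j)!\le k^j$. Lemma \ref{dual}(a) then gives
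\[
\Lambda_k\le(k+1)\,\rho_\ell^{2k}\prod_{i>n-\ell}\Big(1+\frac{k\nu^2}{\rho_\ell^2\sigma_i^2}\Big).
\]
So variable parameters achieve the rate $\rho_\ell$ or better, after a delay that grows only logarithmically with the ratios $\nu/\sigma_i$. In this situation GMRES-based refinement can be efficient far beyond $\rho=1$.
\end{example}

\begin{example}\label{geometric}
Let $\sigma_i=\kappa^{-(i-1)/(n-1)}$ and $\nu=u/\sqrt n$, where $1/\kappa<u<1$. Then $\|E\|/\|A\|$ is of order $u$. Put
\[
\theta=\frac{2\log(u\kappa)}{\log\kappa},\qquad\gamma=\frac2{\sqrt{\log\kappa}},
\]
with natural logarithms. About $\theta n/2$ singular values are smaller than $u$.

The largest term of the symmetric function in (\ref{cw}) is $n^{-j}b_j$, where
\[
b_j=\kappa^{\,j(\theta-(j-1)/(n-1))}.
\]
Since $j!/n^j\ge e^{-n}$ and $j!\binom nj\le n^j$, we have $e^{-n}b_j\le c_j\le b_j$. Lemma \ref{dual}(a) gives
\[
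\Lambda_k\le n\kappa^{-\gamma k}\qquad\mbox{for }k\ge(\theta+\gamma)n+1 .
\]
Now let $1\le k\le(\min\{\theta,1\}-2\gamma)n$ and $m=\lceil\gamma n\rceil$. Then $m+k\le n$, and for $m\le j<m+k$ we have
\[
c_j\ge e^{-n}\kappa^{\gamma^2n}=e^{3n}\ge16^n .
\]
Lemma \ref{dual}(b) gives $\Lambda_k\ge1/2$.

Keep $u$ and $\kappa$ fixed, let $n\to\infty$, and take a tolerance $\varepsilon$ with $\log n\ll\log(1/\varepsilon)\ll n$. Let $k_\varepsilon$ be the least number of steps in which a random initial error can be reduced by the factor $\varepsilon$. By Theorem \ref{main}, with probability tending to one,
\[
\Big|\frac{k_\varepsilon}n-\min\Big\{1,\frac{2\log(u\kappa)}{\log\kappa}\Big\}\Big|\le\frac4{\sqrt{\log\kappa}} .
\]
Up to this error term, refinement needs two steps for each singular value below $u$. It needs all $n$ steps once $\kappa\ge u^{-2}$.
\end{example}

\medskip

The results reconcile the two recommendations recalled in Section 1. For an accurate solver $1-\rho^2$ is practically equal to $1$, in line with the conclusion of \cite{skw}. Near the limit of the available precision, in the regime (\ref{regime}), the under-relaxation of \cite{wu} doubles the admissible size of the factorization error and attains the rate of GMRES.

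The lower bounds are proved for the model (R), and not for the rounding errors of a particular elimination. They do not cover methods that also use $A^T$ or transposed solves. The exponent $C$ given by our proof is large, so the lower bounds describe how the cost scales and are not numerical predictions for small $n$.

\end{document}
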